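\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\para}[1]{\medskip\noindent\textbf{#1.} }
\newcommand{\PE}{\ensuremath{\mathit{Player}_\exists}}
\newcommand{\PA}{\ensuremath{\mathit{Player}_\forall}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\Goal}{\mathit{Goal}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\Solve}{\mathsf{Game}}
\newcommand{\Pump}{\mathsf{Pump}}
\newcommand{\List}{\mathsf{list}}
\newcommand{\wait}{\mathit{wait}}
\newcommand{\go}{\mathit{go}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\Fl}{\mathscr{F}_{<\theta}}
\newcommand{\lex}{\le_{\mathrm{lex}}}
\newcommand{\mc}{\mathcal}

\title{The Complexity of Lossy Channel Games\\ under Incomplete Information}
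\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study games on lossy FIFO channels in which a partially informed controller faces an environment that loses messages and takes steps that the controller does not notice. Dimitrova and Finkbeiner showed that these games are decidable for visible safety and reachability objectives and undecidable for weak parity objectives. We determine the exact complexity in their model. Safety and reachability games are complete for the fast-growing class $\FF_{\omega^{\omega^\omega}}$, weak parity and B\"uchi games are $\Pi^0_2$-complete, and co-B\"uchi and parity games are $\Pi^0_4$-complete. For deadlock-free arenas, with objectives that need not be visible, we classify every fixed $\omega$-regular objective: the game problem is in polynomial time or is complete for one of $\FF_{\omega^{\omega^\omega}}$, $\Sigma^0_1$, $\Pi^0_2$ and $\Pi^0_4$. It is decidable exactly when the objective is open or closed. Finite-state strategies suffice exactly when the objective is the intersection of an open and a closed set.
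\end{abstract}

\section{Introduction}

Lossy channel systems describe protocols whose participants exchange messages through unbounded, unreliable queues. Their safety problem is decidable~\cite{AJ96} and complete for the fast-growing class $\FF_{\omega^\omega}$~\cite{CS08,SS11}. Synthesis leads from verification to games. In~\cite{ABO08}, Abdulla, Bouajjani and d'Orso solve safety and reachability games of perfect information in which one player can lose messages, and show that weak parity games are undecidable. In~\cite{DF13}, Dimitrova and Finkbeiner consider a controller that sees only part of the state and does not notice the steps of the other processes. They prove that visible safety and reachability objectives remain decidable, with computable finite-state strategies, and that weak parity objectives remain undecidable. Their theorem does not say how hard the decidable games are, which other objectives are decidable, or how undecidable the remaining ones are.

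The closest results on these questions that we know of concern counters. Partial-observation energy games with a fixed initial credit are Ackermann-complete~\cite{Perez17}. Universality of B\"uchi one-counter nets, which is the complement of a blind co-B\"uchi game problem, is undecidable~\cite{BGHH17}. Petri nets accept non-Borel $\omega$-languages, and their inclusion problem is $\Pi^1_2$-complete~\cite{FS21}. So it is not evident that games with hidden unbounded data are even arithmetical.

We answer the three questions. In the model of~\cite{DF13}, safety and reachability games are $\FF_{\omega^{\omega^\omega}}$-complete, and hence strictly harder than verification. Weak parity and B\"uchi games are $\Pi^0_2$-complete, whereas co-B\"uchi and parity games are $\Pi^0_4$-complete. For deadlock-free arenas whose objective may depend on hidden transitions, we classify the game problem for each fixed $\omega$-regular objective. Safety and reachability turn out to be the only decidable cases: already their conjunction is undecidable, although finite-state strategies suffice for it. Throughout, the channels and the message alphabet are part of the input.

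Our algorithms follow the backward and forward procedures of~\cite{DF13}. We bound their running time by the method of residuals~\cite{SS11}, which was applied to finite sets of vectors in~\cite{Bal20}. The lower bound computes a large budget, spends it, and then reverses the computation, as in~\cite{CS08,HSS12,KS13}. The new ingredient is that the controller's knowledge serves as a sorted stack of words. The undecidability proofs build on Mayr's simulation of counter machines on a budget~\cite{Mayr03,Sch10}. For the arithmetical upper bounds, we combine ordinal ranks, in the spirit of progress measures~\cite{Kla91}, with a priority argument over better-quasi orderings. This reduces the existence of a winning strategy to the satisfiability of an infinite set of propositional formulas.

\section{Lossy Channel Games with Silent Steps}

We work with arenas in which all processes are merged into one automaton. At the end of the section we relate them to the game structures of~\cite{DF13}.

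\begin{definition}
An \emph{LC-arena} consists of finite sets $Q$ of locations, $C$ of channels and $M$ of messages, finite nonempty sets $A$ of actions and $O$ of observations, an initial location $q^0$, and a finite set $\delta$ of transitions. A transition has a source and a target location and a label in $(A\times O)\cup\{\tau\}$. For each channel it has a guard (true, ``is empty'' or ``has head $m$'') and an operation ($!m$, $?m$ or none). It is \emph{silent} if its label is $\tau$, and \emph{observed} otherwise. The arena is \emph{total} if for every location and action $a$ there is an outgoing transition with a label $(a,o)$ and without guards or operations.
\end{definition}

The set of \emph{states} is $S=Q\times(M^*)^C$. The initial state $s^0$ has location $q^0$ and empty channels. We write $\preceq$ for the subword ordering, and $s\preceq s'$ if the two states have the same location and their contents are related channel by channel. In a \emph{step}, some messages are lost, a transition is executed, and some more messages are lost. Every state has finitely many successors. If $s\preceq s'$, then every step from $s$ is possible from $s'$, with the same target. A \emph{run} is a sequence of consecutive steps, and its \emph{history} is the sequence of its labels other than $\tau$.

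We use two standard facts~\cite{AJ96}. First, given a state $s$ and a regular set of transition sequences, one can compute the finitely many minimal states from which such a sequence leads to a state $\succeq s$. We call this \emph{backward reachability}. Second, a state starts an infinite run over a given set of transitions iff it starts a finite such run that visits some $s'$ and later some $s''\succeq s'$.

A \emph{strategy} for \PE{} is a function $\sigma:(A\times O)^*\to A$. It is \emph{finite-state} if a finite automaton computes it. A history is a \emph{$\sigma$-history} if $a=\sigma(h)$ for each of its prefixes $h(a,o)$. A run, from any state, is a \emph{$\sigma$-run} if its history is a $\sigma$-history. All remaining choices belong to \PA. We write $\sigma/h$ for the strategy $h'\mapsto\sigma(hh')$. A strategy \emph{wins from} $X\subseteq S$ if all infinite $\sigma$-runs from $X$ satisfy the objective, and \PE{} \emph{wins} if some strategy wins from $s^0$.

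\begin{definition}
For an $\omega$-regular language $L\subseteq\Gamma^\omega$, the problem $\Solve(L)$ is the following. Given a total LC-arena and a colouring $\delta\to\Gamma$, does \PE{} win for the objective that the sequence of colours belongs to $L$?
\end{definition}

A \emph{safety} objective requires a run to avoid a set $\Err$ of locations, and a \emph{reachability} objective requires it to visit a set $\Goal$. For these we always assume that the arena is total. Given priorities on the transitions, a \emph{parity} objective requires the least priority that occurs infinitely often to be even, and a \emph{weak parity} objective requires this of the least priority that occurs at all. \emph{B\"uchi} and \emph{co-B\"uchi} objectives are parity objectives with priorities $\{0,1\}$ and $\{1,2\}$, respectively.

\para{Example}
Let $P$ be a finite-state program over lossy channels with a distinguished channel $b$. The \emph{timeout arena} $\mc T(P)$ has actions $\wait$ and $\go$ and a single observation. Its first step, on either action, enters one of two branches.
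\begin{itemize}
\item In the \emph{checking branch}, $P$ runs silently. After it has ended, each $\wait$ reads a message from $b$, and $\go$ leads to an error sink. Until then, \PA{} may also move to a harmless sink on either action.
\item In the \emph{waiting branch}, $\wait$ loops and $\go$ leads to a goal sink.
\end{itemize}
\PE{} must avoid the error in the first branch and reach the goal in the second. If all locations of the first branch are counted as goals, this is a conjunction of safety and reachability. After the first step he has to play $\wait^N\go$ for some $N$. This is safe iff $P$ cannot end with $N$ or more messages in $b$. So he wins iff the output of $P$ is bounded.

\para{Two-process games}
The game structures of~\cite{DF13}, which we call \emph{two-process games}, consist of processes $0$ and $1$. Their transitions have guards and operations as above, and labels from disjoint alphabets $\Sigma_0$ and $\Sigma_1$. A state is a tuple $(p,q_0,q_1,w)$, where \PA{} chooses the process $p$ that moves next. The observation of a state consists of $p$, $q_0$ and, if $p=0$, the head or emptiness of each observable channel. All channels that process~$0$ reads or tests are observable. \PE{} is told the observations of the states with $p=0$ and the labels of the steps of process~$0$, and nothing else.

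A label is enabled if a transition carrying it can be taken without losses. When $p=0$, \PE{} chooses an enabled label from a set $\Sigma_\exists\subseteq\Sigma_0$. He may pass if there is none, or if a label outside $\Sigma_\exists$ is enabled. Then \PA{} makes a lossy step with the chosen label or with an enabled label outside $\Sigma_\exists$. Objectives are \emph{visible}: errors, goals and priorities are attached to observations of states, including those with $p=1$. A play ends when no move is possible. For safety and reachability, a finite play is judged by the states it visits. For (weak) parity it is won by \PE.

Call an arena \emph{plain} if it is total, has no silent transitions and no head guards, applies at most one test or operation to each channel in each transition, and has two distinct sinks as $\Err$ and $\Goal$.

\begin{proposition}\label{prop:models}
The following translations take at most exponential time and preserve the winner, the type of objective and the range of priorities.
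\begin{enumerate}
\item[(a)] Two-process games translate to LC-arenas.
\item[(b)] Safety and reachability games on plain arenas translate to two-process games.
\item[(c)] (Weak) parity games on arenas whose silent transitions all have the same priority translate to two-process games.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take locations $(1,q_0,q_1)$, $(0,q_0,q_1)$ and $(0,q_0,q_1,e)$, where $e$ gives the heads of the observable channels. The steps of process~$1$ become silent. From $(0,q_0,q_1)$, a transition for each action guesses $e$, checks it by guards and emits the observation $(q_0,e)$. From $(0,q_0,q_1,e)$, the action is the choice of \PE, with illegal choices treated as a fixed legal one. A permitted transition of process~$0$ is then executed and its label is emitted. A new initial location silently chooses $p$.

Losses before and after the check of $e$ can be merged with the neighbouring steps. Hence runs correspond to plays, and a history consists of what \PE{} is told together with his own actions. Errors, goals and priorities are inherited from the observations; the initial transitions get the largest priority.

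For reachability we must account for finite plays. A state without a move still has none after losses that preserve its observation. So it suffices to inspect the least state that a location represents. If this state has no move, we add a transition to a non-goal sink. For safety and reachability, we then make the arena total by transitions to a sink that is a goal and not an error.

(b) Process~$1$ has no transitions, and $\Sigma_0=\Sigma_\exists=A$. Process~$0$ simulates the arena. It keeps the arena's location as a message, alternately in one of two extra channels. All channels are observable, so we mask them with a new letter $\#$. An initial phase writes $\#q^0\#$ to the first location channel and $\#$ to all other channels.

A transition from $q$ to $q'$ with label $(a,o)$ becomes two steps. The first has label $a$, reads $q$, writes $q'$ and performs the channel operations; an emptiness test also writes $\#$. The location of process~$0$ that it enters records only $o$ and which location channel is current. The second step, available for every label, writes $\#$ to every channel. If $q'$ is $\Err$ or $\Goal$, process~$0$ instead enters a sink $\mathit{err}$ or $\mathit{ok}$, which loops on all labels. Every location except $\mathit{err}$ has an unguarded transition to $\mathit{ok}$ for each label, so all labels are always enabled. The error states are those at $\mathit{err}$. The goal states are those at $\mathit{ok}$ and those with $p=1$.

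Erasing $\#$ turns a play into a run of the arena, up to the point where \PA{} concedes by moving to $\mathit{ok}$ or by scheduling process~$1$. So a winning strategy for the arena wins the new game. Conversely, every run is simulated by a play in which each message is surrounded by letters $\#$, and leading letters $\#$ are lost only within a step that reads or tests the channel. After the initial phase, all heads observed in such plays are $\#$. A winning strategy for the new game therefore yields one for the arena.

(c) Process~$1$ simulates the arena on unobservable channels. Process~$0$ directs it through two observable channels $\mathit{in}$ and $\mathit{out}$, in cycles. In each cycle \PE{} first chooses an action $a$. Process~$0$ then writes to $\mathit{in}$, one per step, the token $\tau$, a token $(a,c)$ for each priority $c$, and the token $\mathit{end}$. Finally it reads an observation from $\mathit{out}$. All its transitions test $\mathit{in}$ for emptiness, so each token has to be lost before the next is written.

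Process~$1$ tests the head of $\mathit{in}$ without consuming it. Under $\tau$ it may take silent transitions. Under $(a,c)$ it may take one transition with a label $(a,o)$ and priority $c$. It must then wait for $\mathit{end}$, under which it writes $o$ to $\mathit{out}$. A state with $p=1$ gets the priority of the silent transitions if the last step of process~$0$ wrote $\tau$, and priority $c$ if it wrote $(a,c)$. This is determined by $q_0$. All other states get the largest priority.

In an infinite play a process is scheduled only when it can move, and each completed cycle contains exactly one observed transition. So infinite plays correspond to infinite runs, with the same priorities apart from insertions of the largest one. In these plays \PE{} always sees $\mathit{in}$ empty, and he sees a message in $\mathit{out}$ only when it is about to be read. Thus he learns exactly the history.
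\end{proof}

\section{The Complexity of Safety and Reachability Games}

\para{Better-quasi orderings}
A sequence in a quasi-order is \emph{bad} if no element is less than or equal to a later one. In a well-quasi ordering (WQO), bad sequences are finite, infinite sequences have infinite increasing subsequences, and decreasing chains of downward-closed sets stabilize. We write $X{\downarrow}$ for the downward closure of $X$, and $X\sqsubseteq Y$ for $X\subseteq Y{\downarrow}$. Every better-quasi ordering (BQO) is a WQO. The orderings on $\mathbb N$ and on $S$ are BQOs, and BQOs are preserved by finite products and by passing to arbitrary subsets ordered by $\sqsubseteq$~\cite{Milner85,Marcone01}.

\para{Fast-growing classes}
We follow~\cite{Schmitz16}. Fundamental sequences are given by $(\gamma+\omega^{\beta+1})(x)=\gamma+\omega^\beta(x+1)$ and $(\gamma+\omega^\lambda)(x)=\gamma+\omega^{\lambda(x)}$ for limits $\lambda$. Let
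\[
F_0(x)=x+1,\qquad F_{\alpha+1}(x)=F_\alpha^{x+1}(x),\qquad F_\lambda(x)=F_{\lambda(x)}(x),\qquad \theta=\omega^{\omega^\omega}.
\]
The class $\Fl$ contains the functions computable in time bounded by a fixed iterate of some $F_\alpha$ with $\alpha<\theta$. The class $\FF_\theta$ contains the problems decidable in time $F_\theta(p(n))$ for some $p\in\Fl$. Hardness refers to reductions in $\Fl$. The norm $\|\alpha\|$ is the largest coefficient in the hereditary Cantor normal form of $\alpha$. We use the following known results.
\begin{enumerate}
\item[(F1)] For every strictly increasing $G\in\Fl$ there is $p\in\Fl$ such that, if $n\ge1$, $\omega^\theta>\alpha_0>\dots>\alpha_{\ell-1}$ and $\|\alpha_i\|\le G^i(n)$ for all $i$, then $G^\ell(n)\le F_\theta(p(n))$. This is \cite[Theorem~3.3]{Schmitz14} together with the bound in the proof of \cite[Theorem~4.2]{Schmitz16}. A running time elementary in $F_\theta(p(n))$ stays within $\FF_\theta$~\cite[Lemma~4.6]{Schmitz16}.
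\item[(F2)] The length of a bad sequence $w_0,w_1,\dots$ of words over $y$ letters with $|w_i|\le y(i+1)$ is bounded by a function of $y$ that belongs to $\Fl$~\cite{SS11}.
\item[(F3)] It is $\FF_\theta$-hard to decide whether a deterministic counter machine $\mc N$ halts, under the promise that it halts within $F_\theta(|\mc N|)$ steps or not at all. This follows from \cite[Section~2.3.2 and Lemma~4.6]{Schmitz16}, since counter machines simulate Turing machines with elementary overhead.
\end{enumerate}

\begin{lemma}\label{lem:length}
Let $g\in\Fl$ be monotone with $g(y)>y$. There is $p\in\Fl$ such that the following holds for all $n\ge1$. If $X_0,\dots,X_{\ell-1}$ is a $\sqsubseteq$-bad sequence of sets of words over $n$ letters, and the words in $X_i$ have length at most $g^i(n)$, then $\ell\le g^\ell(n)\le F_\theta(p(n))$.
\end{lemma}

\begin{proof}
We assign ranks to simple regular expressions~\cite{ACBJ04}. An \emph{atom} is a set $B^*$, of rank $\omega^{|B|}$, where $B$ is a set of letters, or a set $\{b,\epsilon\}$, of rank $1$. A \emph{product} is a concatenation of atoms, and its rank is the natural sum of their ranks. A \emph{sum} is a finite list of products and denotes their union. A \emph{cover} is a finite list of sums. The rank of a list is the natural sum of $\omega^r$ over the ranks $r$ of its entries. Replacing an entry by finitely many entries of smaller rank lowers the rank of a list.

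Let $w$ belong to a sum $E$. Choose a product $e_1\cdots e_r$ of $E$ and a factorization $w=w_1\cdots w_r$ with $w_t\in e_t$. For each $t$ with $w_t\ne\epsilon$, form a new product by changing $e_t$. If $e_t=\{b,\epsilon\}$, delete it. If $e_t=B^*$ and $w_t=b_1\cdots b_m$, replace it by
\[
(B\setminus\{b_1\})^*\,\{b_1,\epsilon\}\,(B\setminus\{b_2\})^*\cdots\{b_{m-1},\epsilon\}\,(B\setminus\{b_m\})^*.
\]
The replacement has smaller rank than $e_t$ and, by greedy matching, contains all words of $e_t$ that do not have $w_t$ as a subword. Let $E/w$ be $E$ with the chosen product replaced by the new ones. Then $E/w$ has smaller rank than $E$ and contains every $u\in E$ with $w\not\preceq u$.

We define covers $\mc E_i$ such that each $X_j$ with $j\ge i$ is included in some sum of $\mc E_i$. The cover $\mc E_0$ consists of the single atom of all words. Its rank is $\omega^{\omega^{\omega^n}}<\omega^\theta$. To obtain $\mc E_{i+1}$, choose a sum $E\supseteq X_i$ of $\mc E_i$ and replace it by the sums $E/w$ for $w\in X_i$. Suppose $j>i$ and $X_j\subseteq E$. By badness, some $w\in X_i$ is a subword of no word in $X_j$, so $X_j\subseteq E/w$. Thus the invariant holds, and the ranks strictly decrease.

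Let $y\ge g^i(n)$, and suppose that all lists and products in $\mc E_i$ have at most $y$ entries. Then the rank of $\mc E_i$ has norm at most $y$. Moreover, $\mc E_{i+1}$ has at most $y+(y+1)^y$ sums, each with at most $2y$ products of at most $3y$ atoms. So (F1) applies with $G(y)=g(y)+3y+(y+1)^y$.
\end{proof}

We apply the lemma to states. A state is written as its location followed by its channel contents, with a separate copy of $M$ for each channel. The ordering on states then becomes the subword ordering. Below, $n$ bounds the size of the arena and of this alphabet.

\para{LC-games with safety objectives}
Let $\Post_\lambda(X)$ be the set of successors of $X$ under steps with label $\lambda$. We define increasing families $U_i$ of subsets of $S$. The family $U_0$ contains the sets with a state located in $\Err$. A set $X$ belongs to $U_{i+1}$ if
\[
X\in U_i,\qquad\text{or}\quad X\cup\Post_\tau(X)\in U_i,\qquad\text{or}\quad\forall a\,\exists o:\ \Post_{(a,o)}(X)\in U_i.
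\]
Let $S_i$ be the set of states with at most $i$ messages in each channel, and let $X|_i=X{\downarrow}\cap S_i$. A transition inspects at most one message per channel, so $\Post_\lambda(X)|_i\subseteq\Post_\lambda(X|_{i+1})$. By induction, $U_i$ is upward-closed under $\sqsubseteq$, and
\begin{equation}\label{eq:local}
X\in U_i\iff X|_i\in U_i.
\end{equation}
Hence $U_i$ is represented by a family of subsets of $S_i$, which is computable in time elementary in $n$ and $i$. The procedure stops at the first $\ell$ with $U_{\ell+1}=U_\ell$. We call this family $U$.

\begin{proposition}\label{prop:safety}
Safety games on LC-arenas are in $\FF_\theta$. If \PE{} wins, a finite-state winning strategy can be computed.
\end{proposition}

\begin{proof}
As long as $U_{i+1}\ne U_i$, by~\eqref{eq:local} we can choose $X_i\subseteq S_{i+1}$ in $U_{i+1}\setminus U_i$. If $i<j$ and $X_i\sqsubseteq X_j$, then $X_j\in U_{i+1}\subseteq U_j$, which is false. So the sequence is bad, and Lemma~\ref{lem:length} gives termination and the time bound. We show that \PE{} wins iff $\{s^0\}\notin U$.

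If $X\in U_i$, then by induction every strategy has a finite run from $X$ to $\Err$. By totality this run extends to an infinite one.

Now suppose $\{s^0\}\notin U$. The memory states of our strategy are the downward-closed sets $Y\subseteq S_\ell$ with $Y\notin U$, and the initial one is $\{s^0\}$. Let $\widehat Y=\{s:\{s\}|_\ell\subseteq Y\}$, and let $Z$ be the set of states silently reachable from $\widehat Y$. Since $\widehat Y|_\ell=Y$, we have $\widehat Y\notin U$. Adding silent successors any finite number of times keeps the set outside $U$. As $Z|_\ell$ is finite, \eqref{eq:local} gives $Z\notin U$.

Consequently $Z$ avoids $\Err$, and some action $a$ satisfies $\Post_{(a,o)}(Z)\notin U$ for all $o$. The strategy plays $a$ and, on observing $o$, moves to the memory state $\Post_{(a,o)}(Z)|_\ell$. The actual state always lies in the current set $Z$, so the strategy wins. It is computable by backward reachability, because $\widehat Y$ is downward-closed and decidable.
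\end{proof}

\para{LC-games with reachability objectives}
Let $R_h$ be the set of end states of the runs from $s^0$ that have history $h$ and avoid $\Goal$. We build a tree of histories with root $\epsilon$.
\begin{itemize}
\item If $R_h=\emptyset$, then $h$ is a winning leaf.
\item If a state in $R_h$ starts an infinite silent run avoiding $\Goal$, or if $R_{h'}\sqsubseteq R_h$ for a proper prefix $h'$ of $h$, then $h$ is a losing leaf.
\item Otherwise $h$ has the children $h(a,o)$. It is winning if, for some $a$, all children $h(a,o)$ are winning.
\end{itemize}

\begin{proposition}\label{prop:reach}
Reachability games on LC-arenas are in $\FF_\theta$.
\end{proposition}

\begin{proof}
Consider silent runs that avoid $\Goal$ and start in a state of length at most $y$, where $y\ge n$. By (F2), either all of them are shorter than a bound in $\Fl$, or there is an infinite one. Exploring them up to this bound decides which case holds, and in the first case finds all their end states. Hence there is a fixed $g\in\Fl$ such that, at each inner node $h$, the states in $R_h$ have length at most $g^{|h|+1}(n)$. The sets at the inner nodes of a branch form a bad sequence. By Lemma~\ref{lem:length}, the tree can be built and evaluated within $\FF_\theta$.

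If the root is winning, follow the winning choices in the tree. An infinite run avoiding $\Goal$ can neither stay at an inner node nor reach a leaf with $R_h=\emptyset$. So \PE{} wins.

Conversely, suppose he wins from a finite set $X$. Let $t(X)$ be the least $t$ such that some strategy winning from $X$ has no run from $X$ that avoids $\Goal$ and has $t$ observed steps. It exists by K\"onig's lemma and is monotone under $\sqsubseteq$. If he wins from $R_h$, then no state of $R_h$ starts an infinite silent run avoiding $\Goal$. At an inner node of this kind, let him play the first action of a strategy attaining $t(R_h)$. He then wins from each $R_{h(a,o)}$, with a smaller value of $t$. Starting at the root, he therefore never meets a losing leaf.
\end{proof}

\para{A fast-growing hierarchy indexed by words}
We turn to the lower bound. Let $[k]=\{1,\dots,k\}$. We order $[k]^*$ by induction on $k$, starting from $[0]^*=\{\epsilon\}$. Write a word as $u_0ku_1\cdots ku_d$ with \emph{blocks} $u_i\in[k-1]^*$, and compare the tuples $(d,u_0,\dots,u_d)$ lexicographically. This is the classical wreath product ordering. It is a well-order $<$, and the orders for different $k$ agree. Deleting a letter makes a word smaller, so $u\preceq v$ implies $u\le v$.

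The order is a rational relation. A transducer for $u<v$ either checks that $v$ has more letters $k$, or it skips equal blocks, compares one pair of blocks recursively, and checks that equally many letters $k$ remain.

In the style of~\cite{BCW94}, define
\[
f_w(n)=\max\bigl(\{n+1\}\cup\{f_v(f_v(n)) : v<w,\ |v|\le n\}\bigr).
\]
This is monotone in $w$ and, by induction, strictly increasing in $n$. For $w\ne\epsilon$ it equals $f_v(f_v(n))$, where $v$ is the largest word below $w$ of length at most $n$. We call this $v$ the \emph{$n$-predecessor} of $w$.

\begin{lemma}\label{lem:words}
\begin{enumerate}
\item[(a)] Let $w=x\,i\,z$, where $i$ is a letter and $iz$ is the longest nondecreasing suffix of $w$. Let $n=|w|+j$ with $j\ge0$. The $n$-predecessor of $w$ is
\[
\begin{cases}
x\,(i-1)^{j+1}z&\text{if } i>1,\\
x\,z&\text{if } i=1\text{ and }z\in1^*,\\
x\,1^c\,l\,(l-1)^{j+1}z'&\text{if } i=1\text{ and }z=1^c\,l\,z'\text{ with }l>1.
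\end{cases}
\]
\item[(b)] Let $x\in\mathbb N$ and $k=x+3$. Let $\widehat w$ consist of two letters $k+1$, and let $\widehat n=(x+2)^{k+1}$. Then $f_{\widehat w}(\widehat n)>F_\theta(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction on the largest letter $k$ of $w$. The case $k=1$ is clear. If $w=k^d$ with $k>1$, the predecessor is $(k-1)^{j+1}k^{d-1}$, as claimed. Otherwise write $w=y\,u\,k^e$, where $u$ is the last nonempty block. The predecessor keeps $y$ and replaces $u$ by its $(|u|+j)$-predecessor. If $e>0$, it spends the remaining length on letters $k-1$ in the next block.

The longest nondecreasing suffix of $w$ is that of $u$ followed by $k^e$. If $u$ falls under the first or third case, no length remains, and $w$ falls under the same case. If $u$ falls under the second case, the remaining length is $j+1$. This gives the second case for $w$ if $e=0$, and the third case with $l=k$ if $e>0$.

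(b) Define strictly increasing maps $c_i$ from $\omega^{\omega^{i-1}}$ to $[i]^*$. Let $c_1(t)=1^t$. For $i>1$, put $\Omega=\omega^{\omega^{i-2}}$ and write $\beta=\Omega^d\beta_0+\dots+\Omega^0\beta_d$ with all $\beta_t<\Omega$, and with $\beta_0\neq0$ unless $d=0$. Let $c_i(\beta)=c_{i-1}(\beta_0)\,i\cdots i\,c_{i-1}(\beta_d)$. Both $d$ and the norms $\|\beta_t\|$ are at most $\|\beta\|$. By induction, $|c_i(\beta)|<(\|\beta\|+1)^i$.

Let $\langle\beta,t\rangle=c_k(\beta)\,(k+1)\,1^t$. These words are ordered like the pairs $(\beta,t)$. Put $\pi(y)=(y+2)^{k+1}$. We show by induction on $\beta<\omega^{\omega^{k-1}}$ that
\[
f_{\langle\beta,0\rangle}(\pi(y))\ge\pi(F_\beta(y))\qquad\text{whenever }\|\beta\|\le y+1.
\]
For $\beta=0$, note that $f_{1^t}(n)\ge n+2^t$ for $t\le n$. Hence $f_{\langle0,0\rangle}(\pi(y))\ge2^{\pi(y)}\ge\pi(y)^2\ge\pi(y+1)$. For a limit $\beta$, we have $\|\beta(y)\|\le y+1$, and the claim follows by monotonicity in the index.

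For a successor $\beta+1$, the words $\langle\beta,t\rangle$ with $t\le y$ have length at most $\pi(y)$. So, on arguments at least $\pi(y)$, the function $f_{\langle\beta,t\rangle}$ dominates the $2^t$-fold iterate of $f_{\langle\beta,0\rangle}$. Since $\langle\beta,y\rangle<\langle\beta+1,0\rangle$ and $2^y\ge y+1$, we obtain
\[
f_{\langle\beta+1,0\rangle}(\pi(y))\ge f^{\,y+1}_{\langle\beta,0\rangle}(\pi(y))\ge\pi(F_\beta^{y+1}(y)).
\]
Finally take $y=x$ and $\beta=\theta(x)=\omega^{\omega^{x+1}}$, and use $\langle\beta,0\rangle<\widehat w$.
\end{proof}

\para{Knowledge as a store}
A \emph{store program} is a nondeterministic finite-state program whose registers hold words or unary numbers. The registers may lose letters between instructions. An ordinary instruction applies to the registers a rational relation in which every input has finitely many outputs. Tests, increments and decrements are special cases. The program also has a \emph{store} $D$, a downward-closed set of pairs of a word and a number, which is initially $\{(\epsilon,0)\}$. Two instructions use it.
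\begin{itemize}
\item $\mathsf{store}(u,m)$ replaces $D$ by $\{(v,i)\in D:i\le m\}\cup\{(u,m+1)\}{\downarrow}$, and then increments $m$.
\item $\mathsf{query}(v,m)$ changes nothing. It is \emph{valid} if $(v,m)\in D$.
\end{itemize}
An execution is \emph{valid} if all its queries are valid.

\begin{lemma}\label{lem:store}
From a store program one can construct, in elementary time, a plain arena with the following properties. If some valid execution reaches the end of the program, then no strategy avoids $\Err$. If all valid executions are finite and none reaches the end, then \PE{} can enforce a visit to $\Goal$.
\end{lemma}

\begin{proof}
Each register is a pair of \emph{public} channels. An instruction is a transducer that reads the current channels, writes the other ones, and ends with emptiness tests on the former. This has the effect of losses, followed by the instruction, followed by losses. Since each input has finitely many outputs, we may assume that every cycle of the transducer reads a letter. So no instruction runs forever. The observation of a step names its public transition. The operands of $\mathsf{store}$ and $\mathsf{query}$ pass through the control letter by letter, so the history determines them, and with them $D$.

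In addition, the arena holds one \emph{private record}, consisting of a word and a number. It is manipulated alongside the public transitions, without affecting their labels. During $\mathsf{store}(u,m)$, \PA{} privately chooses one of two options. He may clear the record and copy $(u,m+1)$ into it. Or he may keep its word and retain at most one unit of its number for each unit of $m$. By induction, the records compatible with a public execution are exactly the elements of $D$.

During $\mathsf{query}(v,m)$, \PA{} either leaves the record alone or privately makes the run a \emph{witness}, which must read $v$ and $m$ from its record. A witness can complete the query iff the query is valid. Then \PE{} either challenges or accepts; his actions are ignored everywhere else. A challenge sends witnesses to $\Err$ and all other runs to $\Goal$. Acceptance sends witnesses to $\Goal$ and lets the other runs continue. The end of the program leads to $\Err$. For totality, every location except $\Err$ may move to $\Goal$ on any action.

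Suppose a valid execution reaches the end, and let \PA{} follow it. If the given strategy never challenges, the run reaches $\Err$. Otherwise, some run with the same history is a witness at the first challenge, and this run reaches $\Err$.

For the second claim, let \PE{} challenge exactly the invalid queries. A challenge then always leads to $\Goal$. A run that never visits $\Goal$ would follow a valid execution that is infinite or reaches the end.
\end{proof}

\para{Counter machines on a budget}
We use the following simulation, in the manner of~\cite{Mayr03,Sch10}. Counters are unary channels, and zero tests are emptiness tests. To run a deterministic counter machine \emph{on budget $j$}, we take one token from $j$ at every step. The token goes to the incremented counter, or to a spare counter if the step is not an increment. Decrements move tokens to the spare counter as well. The simulation stops when the machine halts or $j$ is found empty, and all tokens are then moved back to $j$. The simulation cannot run forever. The number of tokens changes only through losses, and if no token is lost the simulation is faithful.

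\para{The lower bound}
Let $\mc N$ be as in (F3). Take $\widehat w$ and $\widehat n$ from Lemma~\ref{lem:words}(b) with $x=|\mc N|$. Our store program has word registers $u,v,w$ and number registers $j,m,c$, and $n$ abbreviates $|w|+j$. For $1\le i\le m$, let $w_i$ be the largest word with $(w_i,i)\in D$. It exists because $(\epsilon,m)\in D$ always holds. As $D$ is downward-closed, $w_1\ge\dots\ge w_m$. We regard this sequence as a stack, with the following operations.
\begin{itemize}
\item $\mathsf{push}$: either test that $m=0$, or guess $v$ with $|v|\le n$, execute $\mathsf{query}(v,m)$ and test that $u\le v$. Then execute $\mathsf{store}(u,m)$.
\item $\mathsf{pop}$: guess $u$ with $|u|\le n$, execute $\mathsf{query}(u,m)$, and decrement $m$.
\end{itemize}
We also use two relations from $(w,j)$ to $(u,w',j')$, where $w'$ and $j'$ are the new values of $w$ and $j$.
\begin{itemize}
\item $\mathsf{split}$: $w\neq\epsilon$, both $u$ and $w'$ are the $n$-predecessor of $w$, and $|w'|+j'=n$.
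\item $\mathsf{shift}$: $u=w$, $w'=\epsilon$ and $j'=n-1$.
\end{itemize}
Both are rational. For $\mathsf{split}$ this follows from Lemma~\ref{lem:words}(a): the case conditions are regular, and the $j+1$ new letters, or in the second case $j'=j+1$, are written while $j$ is read. Both relations and their inverses have finite images. Both satisfy
\begin{equation}\label{eq:value}
f_w(|w|+j)=f_u\bigl(f_{w'}(|w'|+j')\bigr).
\end{equation}
The program is as follows.
\begin{enumerate}
\item Set $(w,j)$ to $(\widehat w,\widehat n-2)$.
\item Repeat any number of times: increment $c$, and execute either $\mathsf{split};\mathsf{push}$ or $\mathsf{pop};\mathsf{shift}^{-1}$.
\item Run $\mc N$ on budget $j$, and continue only if the simulation reaches the halting state.
\item Repeat any number of times: decrement $c$, and execute either $\mathsf{pop};\mathsf{split}^{-1}$ or $\mathsf{shift};\mathsf{push}$.
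\item Test that $(w,j)=(\widehat w,\widehat n-2)$.
\end{enumerate}

\begin{proposition}\label{prop:hard}
Safety games and reachability games on plain arenas are $\FF_\theta$-hard.
\end{proposition}

\begin{proof}
The \emph{live sequence} is $w_1,\dots,w_m,w$, with $u$ inserted before $w$ between the two halves of a pair of operations in line 2 or~4. For a live sequence $z_1,\dots,z_r$, put $V=f_{z_1}(\cdots f_{z_r}(n)\cdots)$. During line~3, all tokens of the simulation are counted in $j$. The value $V$ is strictly increasing in $n$. It does not increase when the live sequence \emph{degrades}, that is, when entries are deleted or replaced by smaller words.

Consider a valid execution. Losses can only degrade the live sequence and decrease $n$. A $\mathsf{pop}$ yields $u\le w_m$ and removes $w_m$, so it also degrades the sequence or leaves it unchanged. When $\mathsf{push}$ executes $\mathsf{store}(u,m)$, we have $m=0$ or $u\le w_m$. Indeed, this holds at the test, and since the stack is sorted it is preserved by losses in $u$ and $m$. The new pairs in $D$ therefore leave $w_1,\dots,w_m$ unchanged, and $w_{m+1}=u$. Together with~\eqref{eq:value}, this shows that $V$ never increases after line~1.

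After line~1 we have $V=f_{\widehat w}(\widehat n)$, and at a successful test in line~5 we have $V\ge f_{\widehat w}(\widehat n)$. So a valid execution that reaches the end loses no token in line~3, and $\mc N$ halts.

All valid executions are finite. Each iteration of line~2 replaces $w$ by two smaller words or removes $w$ from the live sequence, and otherwise only degrades it. So the sequence decreases in the well-founded multiset ordering. Line~3 terminates, and line~4 is limited by $c$.

Now suppose that $\mc N$ halts. We describe a valid execution without losses. In line~2, split and push while $w\ne\epsilon$; when $w=\epsilon$ and $m>0$, pop $w_m$ and apply $\mathsf{shift}^{-1}$. The live sequence stays nonincreasing and its entries have length at most $n$. Hence all guesses and tests can succeed, and $V$ is constant. The loop ends with $m=0$, $w=\epsilon$ and $j=f_{\widehat w}(\widehat n)-1\ge F_\theta(|\mc N|)$. This budget suffices for line~3. Line~4 then passes through the same live sequences in reverse order, and line~5 succeeds.

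By Lemma~\ref{lem:store}, for either objective \PE{} wins iff $\mc N$ does not halt. The construction is elementary, and $\FF_\theta$ is closed under complement.
\end{proof}

\section{Games with General $\omega$-Regular Objectives}

\para{Pumping a budget}
The lower bounds of this section share one program. Let $\mc N$ be a deterministic counter machine with inputs $\bar p\in\mathbb N^r$, held in separate counters. When run on a budget, it first copies its inputs at the price of one step per unit. The input tokens are set aside and put back at the end, so their numbers, too, change only through losses. The program $\Pump(\mc N)$ sets $b$ to $0$ and repeats the following any number of times: run $\mc N$ on budget $b$, block if it halts, and otherwise increment $b$.

\begin{lemma}\label{lem:pump}
There is a monotone function $\beta$ with $\beta(y)\ge y$ such that the following hold when $\Pump(\mc N)$ is started with inputs $\bar p$.
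\begin{enumerate}
\item[(a)] If $\mc N$ does not halt on $\bar p$, the program can end with the inputs intact and with any value of $b$.
\item[(b)] If it ends with inputs $\bar p'$, and $\mc N$ halts on all $\bar p''$ with $\bar p'\le\bar p''\le\bar p$, then $b\le\beta(\max\bar p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), lose nothing. For (b), let $y=\max\bar p$, with $y=0$ if there are no inputs. Let $T$ be the longest running time of $\mc N$ on a halting input with entries at most $y$, or $0$ if there is none. A repetition raises $b$ by at most one, and does not raise it if a budget token is lost. At most $ry$ repetitions lose an input token. A repetition without losses is faithful, so it can be completed only if $b\le T$. Thus $\beta(y)=T+1+(r+1)y$ suffices.
\end{proof}

\para{LC-games with conjunctions of safety and reachability}
The two decidable objectives cannot be combined. The reason is that silent steps can make the knowledge of \PE{} infinite, as in the timeout arena.

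\begin{proposition}\label{prop:conj}
Games on total LC-arenas with a conjunction of a safety and a reachability objective are $\Sigma^0_1$-complete. If \PE{} wins, a finite-state winning strategy can be computed.
\end{proposition}

\begin{proof}
Under a winning strategy, the runs that avoid $\Goal$ form a finitely branching tree without infinite branches. So for some $t$, all runs visit $\Goal$ within $t$ steps, counting silent steps too. For fixed $t$, avoiding $\Err$ and visiting $\Goal$ within $t$ steps is a safety objective on a product arena. We try $t=1,2,\dots$ and apply Proposition~\ref{prop:safety}.

For hardness, let $\mc N$ have no inputs. By Lemma~\ref{lem:pump}, \PE{} wins in $\mc T(\Pump(\mc N))$ iff $\mc N$ halts.
\end{proof}

\para{Lists of runs}
The next two upper bounds do not assume totality. Let $K_h$ be the set of end states of the runs from $s^0$ with history $h$. It is downward-closed. For a parity objective, a strategy that wins from $s^0$ wins from $K_\epsilon$. If $\eta$ wins from $K_h$ and $a=\eta(\epsilon)$, then $\eta/(a,o)$ wins from $K_{h(a,o)}$.

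Fix an effective enumeration of the finite runs from $s^0$. Such a run \emph{precedes} $h$ if its history is a prefix of $h$, possibly $h$ itself. Given a decidable set of \emph{tracked} runs that contains the empty run, we define computable finite lists. The list $\List(\epsilon)$ contains only the empty run. For $h'=h(a,o)$, the list $\List(h')$ is $\List(h)$ followed by those of the first $|h'|$ runs that are tracked, precede $h'$ and are not yet listed. Along an infinite history, every tracked run that precedes some prefix is eventually listed, and it keeps its position.

\para{LC-games with B\"uchi and weak parity objectives}
Consider a B\"uchi objective, and call a run \emph{$0$-free} if it uses no transition of priority $0$. Let all runs be tracked. For $x$ preceding $h$, let $W_h(x)$ be the downward closure of the set of end states of the runs that extend $x$, have history $h$ and are $0$-free after $x$. A history $h'$ is \emph{forbidden} if one of the following holds.
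\begin{enumerate}
\item[(B1)] Some state in $K_{h'}$ starts an infinite silent $0$-free run.
\item[(B2)] There are a proper prefix $h$ of $h'$ and an initial segment $x_1,\dots,x_e$ of $\List(h)$ such that $K_h\subseteq K_{h'}$, $W_h(x_i)\subseteq W_{h'}(x_i)$ for all $i\le e$, and $W_h(x_e)\ne\emptyset$.
\end{enumerate}

\begin{lemma}\label{lem:buchi}
\PE{} wins iff there is a strategy $\sigma$ such that no $\sigma$-history is forbidden.
\end{lemma}

\begin{proof}
Let $\sigma$ have no forbidden history, and suppose that an infinite $\sigma$-run from $s^0$ is $0$-free after a prefix $x$. By (B1) its history is infinite. Let $x=x_e$ in the lists along this history. Then $W_h(x_e)\ne\emptyset$ for all long prefixes $h$. The tuples $(K_h,W_h(x_1),\dots,W_h(x_e))$ range over a WQO, so (B2) applies to some prefix. This is a contradiction.

Conversely, suppose that \PE{} wins. We define $\sigma$ by induction on $h$, maintaining that some strategy wins from $K_h$ for each $\sigma$-history $h$. This excludes (B1) at $h$ and at its prefixes. By K\"onig's lemma, each $W_h(x)$ is then finite.

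For $\eta$ winning from $K_h$, let $t_\eta(h,x)$ be the least $t$ such that no $0$-free $\eta$-run from $W_h(x)$ has $t$ observed steps. It exists by K\"onig's lemma, and it is $0$ iff $W_h(x)=\emptyset$. Among the strategies winning from $K_h$, choose $\eta_h$ so that the vector $(t_{\eta_h}(h,x))_{x\in\List(h)}$ is lexicographically least. Put $\sigma(h)=a=\eta_h(\epsilon)$.

At $h(a,o)$, the strategy $\eta_h/(a,o)$ is a candidate. It lowers every positive entry of the old vector and keeps the zero entries. So, along a $\sigma$-history, the first $e$ entries of the chosen vector never increase lexicographically, and they decrease right after $h$ if $W_h(x_e)\ne\emptyset$. If (B2) held for $h$ and $h'$, these entries would be lexicographically smaller at $h'$ than at $h$. But by the inclusions in (B2), $\eta_{h'}$ is a candidate at $h$, and its first $e$ entries there are at most its entries at $h'$. This contradicts the choice of $\eta_h$.
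\end{proof}

\begin{proposition}\label{prop:buchi}
B\"uchi games and weak parity games on LC-arenas are $\Pi^0_2$-complete. Hardness holds for total arenas whose silent transitions all have the same priority. In some such game \PE{} wins, but no finite-state strategy does.
\end{proposition}

\begin{proof}
A weak parity objective becomes a B\"uchi objective once the location records the least priority seen. Membership in $K_h$ and in $W_h(x)$ is decidable by backward reachability. So the inclusions in (B2) are $\Pi^0_1$, while nonemptiness and (B1) are $\Sigma^0_1$. Being forbidden is therefore $\Sigma^0_2$. By Lemma~\ref{lem:buchi} and compactness of the space of strategies, \PE{} does not win iff there is a finite set of forbidden histories that contains a $\sigma$-history for every $\sigma$. This is a $\Sigma^0_2$ condition.

For hardness, let $\mc N$ have one input. We put an announcement phase in front of $\mc T(\Pump(\mc N))$. In this phase \PA{} increments the input any number of times, and each increment emits a special observation. The transitions into and at the goal sink have priority $0$. The loops at the error sink and the $\wait$-loop of the waiting branch have priority $1$. All other transitions have priority $2$. Priorities never increase along a run, so the weak parity objective agrees with the B\"uchi objective obtained by changing $2$ to $0$.

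An endless announcement is won by \PE. If $\mc N$ halts on all inputs, he answers the announcement of $i$ with $\wait^{\beta(i)+1}\go$, and wins by Lemma~\ref{lem:pump}(b). If $\mc N$ does not halt on $i$, he has no answer to $i$, by Lemma~\ref{lem:pump}(a). Halting on all inputs is $\Pi^0_2$-complete.

Finally, let $\mc N$ copy its input and halt. Then \PE{} wins, but on input $i$ the program can end with $b=i$. A finite-state strategy that ever plays $\go$ after the branching step does so within a number of steps independent of $i$. So it loses for large $i$.
\end{proof}

\para{LC-games with co-B\"uchi and parity objectives}
Consider a co-B\"uchi objective, and call the transitions of priority $1$ \emph{faults}. We first arrange that all faults are observed transitions. A flag in the location records whether a silent fault has occurred since the last observed step. An observed step is now a fault if it was one before or if the flag is set. To account for runs that are eventually silent, \PA{} may move at any time, with a fresh observation, into a copy of the arena that has only the formerly silent transitions. In the copy they keep their priorities, are available for every action, and emit the fresh observation. A strategy wins the new game iff its restriction to the old histories wins the old game.

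A \emph{mark} is a finite run from $s^0$ that is empty or ends with a fault. The tracked runs are now the marks. If a mark $y$ extends a mark $x$, let $d(x,y)$ be the number of faults in $y$ after $x$. For a mark $x$ preceding $h$, let $P_h(x)$ be the downward closure of the set of end states of the runs that extend $x$ and have history $h$. Define
\[
\Phi_h(x)=\{(P_h(y),d(x,y)) : y\text{ is a mark that precedes $h$ and equals or extends }x\}.
\]
We order pairs componentwise, by $\subseteq$ and $\le$. Then $\sqsubseteq$ is a BQO on sets of pairs. If $y$ extends $x$, then $\Phi_h(y)\sqsubseteq\Phi_h(x)$.

A \emph{certificate} consists of a strategy $\sigma$ and a map $\rho$ from the pairs $(h,x)$, where $x$ is a mark preceding $h$, to a linearly ordered set. The order need not be well-founded. We apply $\rho(h,\cdot)$ to tuples entry by entry. For all $\sigma$-histories $h,h'$ and every nonempty initial segment $\bar x=(x_1,\dots,x_e)$ of $\List(h)$, we require the following.
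\begin{enumerate}
\item[(C1)] If the marks $x,y$ precede $h$ and $y$ properly extends $x$, then $\rho(h,y)<\rho(h,x)$.
\item[(C2)] If $h'=h(a,o)$, then $\rho(h',\bar x)\lex\rho(h,\bar x)$.
\item[(C3)] If $\bar z=(z_1,\dots,z_e)$ are marks preceding $h'$ and $\Phi_h(x_i)\sqsubseteq\Phi_{h'}(z_i)$ for all $i$, then $\rho(h,\bar x)\lex\rho(h',\bar z)$.
\end{enumerate}

\begin{lemma}\label{lem:cert}
\PE{} wins iff a certificate exists.
\end{lemma}

\begin{proof}
\emph{From a winning strategy to a certificate.} For $\eta$ winning from $s$, define an ordinal
\[
r_\eta(s)=\sup\{r_{\eta/g}(s')+1 : \text{some $\eta$-run from $s$ to $s'$ with history $g$ contains a fault}\}.
\]
The recursion is well-founded because $\eta$ wins. The rank is monotone in $s$. It does not increase along $\eta$-runs, and it strictly decreases at faults. For $\eta$ winning from $K_h$ and $P\subseteq K_h$, put
\[
\mu_\eta(P)=\sup_{s\in P}r_\eta(s),\qquad
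v_\eta(h,x)=\sup\{\mu_\eta(P)+d : (P,d)\in\Phi_h(x)\}.
\]
The second supremum is attained. Indeed, $\mu_\eta(P_h(x))$ is one of the values. No value exceeds $\mu_\eta(P_h(x))+|h|$, because $P_h(y)\subseteq P_h(x)$ and all faults are observed steps.

We define $\sigma$ by induction on $h$. Among the strategies winning from $K_h$, choose $\eta_h$ so that $(v_{\eta_h}(h,x))_{x\in\List(h)}$ is lexicographically least. Put $\sigma(h)=\eta_h(\epsilon)$ and $\rho(h,x)=v_{\eta_h}(h,x)$. Outside the $\sigma$-histories, $\sigma$ and $\rho$ are arbitrary.

For (C1), let the value $\rho(h,y)$ be attained at the mark $z$. The same $z$ contributes a larger value to $\rho(h,x)$, since $d(x,z)>d(y,z)$.

For (C2), let $\eta=\eta_h$ and $\eta'=\eta/(a,o)$. As $\eta'$ is a candidate at $h'$, it suffices to show $v_{\eta'}(h',x)\le v_\eta(h,x)$ for each $x$ in $\List(h)$. Let $y$ be a mark that precedes $h'$ and equals or extends $x$. If $y$ precedes $h$, then $\mu_{\eta'}(P_{h'}(y))\le\mu_\eta(P_h(y))$. Otherwise $y$ ends with a fault that carries the last label of $h'$ and leads from some $s$ to some $s'$. Let $y^-$ be the previous mark on $y$. Then $s\in P_h(y^-)$, and
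\[
\mu_{\eta'}(P_{h'}(y))\le r_{\eta'}(s')<r_\eta(s)\le\mu_\eta(P_h(y^-)),\qquad d(x,y)=d(x,y^-)+1.
\]
In both cases the contribution of $y$ is at most $v_\eta(h,x)$.

For (C3), recall that $x_1$ is the empty run, so $(K_h,0)\in\Phi_h(x_1)$. The hypothesis thus gives $K_h\subseteq K_{h'}$, and $\eta_{h'}$ is a candidate at $h$. It also gives $v_{\eta_{h'}}(h,x_i)\le\rho(h',z_i)$ for all $i$. Now use the minimality of $\eta_h$.

\emph{The strategy of a certificate wins.} Suppose a $\sigma$-run from $s^0$ has infinitely many faults, and let $y_1,y_2,\dots$ be its successive marks. Its history is infinite. Let $h_t$ be the prefix of length $t$, and write $\Phi_t$ for $\Phi_{h_t}$. The lists $\List(h_t)$ converge to a sequence $x_1,x_2,\dots$ that contains every $y_i$.

Fix $e$. By (C2), the vector $\rho(h_t,(x_1,\dots,x_e))$ is lexicographically nonincreasing in $t$ once $x_e$ is listed. If it changed infinitely often, there would be infinitely many times along which it strictly decreases. By the WQO property, two of these times $t<t'$ satisfy $\Phi_t(x_i)\sqsubseteq\Phi_{t'}(x_i)$ for all $i\le e$, contradicting (C3). So each $\rho(h_t,x_e)$ has an eventual value $\rho_\infty(x_e)$. By (C1),
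\begin{equation}\label{eq:descent}
\rho_\infty(y_{i+1})<\rho_\infty(y_i)\qquad\text{for all }i.
\end{equation}

By successively extracting subsequences and taking a diagonal, choose an infinite set $H$ of times such that, for each $e$, the sequence $(\Phi_t(x_e))_{t\in H}$ is eventually $\sqsubseteq$-increasing. Let $\mc D_i$ consist of all sets of pairs $\Phi$ such that $\Phi\sqsubseteq\Phi_t(y_i)$ for all large $t\in H$. The $\mc D_i$ form a decreasing chain of downward-closed subsets of a WQO. Hence $\mc D_i=\mc D_{i+1}$ for some $i$.

Let $y_i=x_e$. Choose $t\in H$ so large that $x_1,\dots,x_e$ are listed, their $\rho$-values are final, and their sets $\Phi$ increase along $H$ from $t$ on. Then $\Phi_t(y_i)\in\mc D_i=\mc D_{i+1}$. So for all large $t'\in H$, condition (C3) applies to $h_t$ and $h_{t'}$ with $\bar z=(x_1,\dots,x_{e-1},y_{i+1})$. The first $e-1$ entries of the two vectors agree. Therefore $\rho_\infty(y_i)\le\rho_\infty(y_{i+1})$, contradicting~\eqref{eq:descent}.
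\end{proof}

\begin{proposition}\label{prop:cobuchi}
Games on LC-arenas with $\omega$-regular objectives are in $\Pi^0_4$, even if the objective is part of the input. Co-B\"uchi games are $\Pi^0_4$-hard, already for total arenas with one observation whose silent transitions all have priority $2$.
\end{proposition}

\begin{proof}
Take the product with a nondeterministic B\"uchi automaton for the complement of the objective, and let its accepting steps be the faults. The labels are unchanged, so this co-B\"uchi game has the same winning strategies.

We describe certificates by propositional variables for the statements $\sigma(h)=a$ and $\rho(h,x)\le\rho(h',x')$. The axioms say that $\sigma$ is a function and that $\le$ is a total preorder. In addition, each instance of (C1)--(C3) is an axiom, under the premise that $h$ and $h'$ are $\sigma$-histories. Every axiom is a finite formula. The only noncomputable ingredient is the side condition $\Phi_h(x)\sqsubseteq\Phi_{h'}(z)$ that selects the instances of (C3). It has the form
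\[
\forall y\,\exists y'\,\forall s:\quad d(x,y)\le d(z,y')\ \wedge\ \bigl(s\in P_h(y)\Rightarrow s\in P_{h'}(y')\bigr),
\]
where $y$ and $y'$ range over decidable sets of marks. The memberships are decidable by backward reachability, so the condition is $\Pi^0_3$. By Lemma~\ref{lem:cert} and propositional compactness, \PE{} does not win iff some finite set of axioms is unsatisfiable. This is a $\Sigma^0_4$ condition.

For hardness, we start from the $\Pi^0_4$-complete question whether a counter machine $\mc M$ satisfies
\begin{equation}\label{eq:pi4}
\forall i\,\exists n\,\forall m:\ \mc M\text{ halts on }(i,n,m).
\end{equation}
By dovetailing, construct a machine $\mc N$ that halts on $(i,n,m)$ iff there is $n'\le n$ such that $\mc M$ halts on $(i,n',m')$ for all $m'\le m$.

The arena has actions $\wait$ and $\go$ and one observation, so a strategy amounts to an infinite word. At the start, \PA{} silently chooses one of two branches. In the first he idles, and may at some point enter a location where each $\wait$ is a fault and $\go$ leads to a harmless sink. This branch defeats exactly the words with finitely many $\go$. So we need only consider words $\wait^{N_1}\go\,\wait^{N_2}\go\cdots$.

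In the second branch he silently chooses values for counters $i$ and $m$, and then repeats the following round.
\begin{enumerate}
\item Silently copy $m$ to $n$, run $\Pump(\mc N)$ on $(i,n,m)$, and replace $m$ by the resulting $b$.
\item Decrement $n$ on each $\wait$. On $\go$, commit a fault and start the next round.
\end{enumerate}
For totality he may always move to the harmless sink. There are no other faults. So he wins in this branch iff he completes infinitely many rounds.

Suppose that \eqref{eq:pi4} fails at $i$. Then for each $n$ there is $m(n)\ge n$ such that $\mc N$ does not halt on $(i,n,m(n))$. Start with this $i$ and with $m=m(N_1)$. In round $j$, lower $n$ to $N_j$ by losses, and use Lemma~\ref{lem:pump}(a) to produce $b=m(N_{j+1})$. This run completes all rounds. Hence no strategy wins.

Suppose that \eqref{eq:pi4} holds. Then for each $i$ there is $n(i)$ such that $\mc N$ halts on $(i',n,m)$ whenever $i'\le i$ and $n\ge n(i)$. Let \PE{} play $N_j=\beta^j(j)+1$, with $\beta$ from Lemma~\ref{lem:pump}. Assume that some run completes all rounds. Let $i$ be its initial choice, and let $m_j$ be the value of $m$ at the start of round $j$.

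In round $j$, the counter $n$ is at least $N_j$ when $\Pump(\mc N)$ ends. In particular $m_j\ge N_j$. From some round $j_0$ on we have $N_j\ge n(i)$, and Lemma~\ref{lem:pump}(b) gives $m_{j+1}\le\beta(\max(i,m_j))$. With $c=\max(i,m_{j_0})$, it follows for $j\ge\max(c,j_0)$ that
\[
m_j\le\beta^{j-j_0}(c)\le\beta^j(j)<N_j.
\]
This contradiction shows that \PE{} wins.
\end{proof}

\para{Summary of the results}
We use the Cantor topology on $\Gamma^\omega$. A set is \emph{locally closed} if it is the intersection of an open and a closed set, and it is $G_\delta$ if it is a countable intersection of open sets. Let $\mc B$ be a deterministic Muller automaton for $L$ with all states reachable. A \emph{loop} is the set of states of a nonempty closed path; it is accepting ($+$) or rejecting ($-$). A \emph{chain} is a sequence of loops, each reachable from the previous one. We use the following characterizations~\cite{Landweber69,Wagner79}.
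\begin{itemize}
\item $L$ is open iff there is no chain of type $+-$, closed iff there is none of type $-+$, and locally closed iff there is none of type $+-+$. In these cases $L$ is recognized by a deterministic automaton with, respectively, a reachability condition, a safety condition, or a conjunction of the two.
\item $L$ is $G_\delta$ iff no accepting loop is a subset of a rejecting loop. In this case $L$ is recognized by a deterministic B\"uchi automaton.
\end{itemize}

\begin{theorem}\label{thm:class}
Let $L$ be an $\omega$-regular language. On total LC-arenas, the problem $\Solve(L)$ is
\begin{enumerate}
\item in polynomial time, if $L$ is both open and closed;
\item $\FF_{\omega^{\omega^\omega}}$-complete, if $L$ is open or closed but not both;
\item $\Sigma^0_1$-complete, if $L$ is locally closed but neither open nor closed;
\item $\Pi^0_2$-complete, if $L$ is $G_\delta$ but not locally closed;
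\item $\Pi^0_4$-complete, if $L$ is not $G_\delta$.
\end{enumerate}
In cases 1--3, a finite-state winning strategy can be computed whenever \PE{} wins. In cases 4 and~5, there is an instance that he wins, but not with a finite-state strategy.
\end{theorem}

\begin{proof}
In case~1, membership in $L$ depends only on the first $c$ colours, for a constant $c$. There are polynomially many sequences of $c$ transitions. Whether such a sequence can be executed from $s^0$ is checked channel by channel, on contents of length at most $c$. By totality, \PE{} wins iff he can avoid the histories of the executable sequences whose colours are rejected. This is a safety game on a tree of polynomial size.

The upper bounds in cases 2--4 follow from Propositions~\ref{prop:safety}, \ref{prop:reach}, \ref{prop:conj} and~\ref{prop:buchi}, after taking the product with the appropriate deterministic automaton. Proposition~\ref{prop:conj} also gives the strategies in cases 1--3. The upper bound in case~5 is part of Proposition~\ref{prop:cobuchi}.

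For the lower bounds, we colour the hard arenas by taking their product with a deterministic finite automaton that prints one colour per step. This preserves totality and does not affect the histories.

In the games of cases 2--4, a run passes through at most three modes in a fixed order, and its last mode determines the winner. The modes have type $+-$ in a safety game and type $-+$ in a reachability game. In the timeout arena, the first step selects one of these two types. In the games of Proposition~\ref{prop:buchi}, the priorities $2,1,0$ are modes of type $+-+$. In case~2 the automaton $\mc B$ has a chain of one of the first two types, in case~3 it has both, and in case~4 it has a chain of the third type. The printed colours lead $\mc B$ to the first loop of the chain and then around it. After each full traversal, they lead on to the loop of the current mode if the mode has changed. The colour sequence is then in $L$ iff the run satisfies the original objective. Hardness follows from Propositions~\ref{prop:hard}, \ref{prop:conj} and~\ref{prop:buchi}.

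In case~5, take an accepting loop inside a rejecting loop, and lead $\mc B$ to a common state. From there, traverse the larger loop if a fault has occurred since the previous such choice, and the smaller loop otherwise. The colour sequence is in $L$ iff there are finitely many faults, so Proposition~\ref{prop:cobuchi} applies.

In cases 4 and~5 there is a chain of type $+-+$. The last statement of Proposition~\ref{prop:buchi} therefore transfers to $L$.
\end{proof}

\begin{theorem}
For the lossy channel game structures with incomplete information of~\cite{DF13}, the existence of an observation-based winning strategy for \PE{} is
\begin{itemize}
\item $\FF_{\omega^{\omega^\omega}}$-complete for visible safety objectives and for visible reachability objectives;
\item $\Pi^0_2$-complete for visible weak parity objectives and for visible B\"uchi objectives;
\item $\Pi^0_4$-complete for visible co-B\"uchi objectives and for visible parity objectives.
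\end{itemize}
\end{theorem}

\begin{proof}
For the upper bounds, combine Proposition~\ref{prop:models}(a) with Propositions~\ref{prop:safety}, \ref{prop:reach}, \ref{prop:buchi} and~\ref{prop:cobuchi}. For the lower bounds, apply Proposition~\ref{prop:models}(b) to the games of Proposition~\ref{prop:hard}, and Proposition~\ref{prop:models}(c) to those of Propositions~\ref{prop:buchi} and~\ref{prop:cobuchi}.
\end{proof}

\section{Conclusion}

We determined the complexity of lossy channel games under incomplete information for the standard visible objectives and, on total arenas, classified all fixed $\omega$-regular objectives. On such arenas, decidability stops exactly at the open and the closed objectives. The remaining games are all arithmetical, and the highest degree is already reached by a blind player with a co-B\"uchi objective. Our $\FF_{\omega^{\omega^\omega}}$ lower bound uses a message alphabet that grows with the input, and we have not determined the complexity for a fixed number of channels and messages. We also leave open the corresponding classification for objectives that depend only on the history seen by \PE.

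\end{document}
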